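# Optimal Variable-Length Multiple Object Identification Coding with Noiseless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple object identification, a sender selects $K$ of $N$ receivers, and each receiver must decide whether it was selected. For fixed $K$, we determine all achievable positive triplets $(R,E_1,E_2)$ of rate and error exponents over a discrete memoryless channel of positive capacity with noiseless feedback, when the code length is measured in expectation. The region is the simplex
$$R/H^*+E_1/C_1+E_2/G_K\le 1.$$
Here $H^*>0$ is the identification capacity with feedback, $C_1$ is Burnashev's constant, and $G_K$ is a new single-letter quantity. The theorem covers deterministic and stochastic encoders, with or without ranking, and appears to be new even for $K=1$. It also gives the best exponent of each type for fixed-length feedback codes when the other exponent need only be positive. For channels with rational transition probabilities, all interior points are attained in time polynomial in $\log N$. Without feedback, the same construction attains every positive pair with $R+(K+1)E_2<C$, which is optimal for $K=1$.

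## I. Introduction

Suppose that one of $N$ receivers has won a prize, and that each receiver only wants to learn whether it is the winner. An identification (ID) code of length $n$ solves this problem over a discrete memoryless channel (DMC) at every rate $R=(\log\log N)/n$ below the capacity $C$ [1], [3]. Let $E_1$ be the exponent of the probability that the winner is missed (type I error). Let $E_2$ be the exponent of the probability that a given loser accepts (type II error). Ahlswede and Dueck [1] showed that, when $E_1$ is required to be positive, the best trade-off is $R+2E_2=C$. Explicit ID codes were given in [4]–[7].

Yamamoto and Ueda [8] introduced multiple object identification (MOID), in which there are $K$ winners, possibly ranked. Their code sends one hash key followed by $K$ short hash values. With noiseless feedback, they draw the key from the channel output and measure the code length in expectation. They left the converse open. Burnashev and Yamamoto [9] later studied it for the noiseless channel.

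With feedback, the ID capacity is an output entropy $H^*$ [2]. Its combination with message transmission was treated in [10], and its second-order term in [11]. To our knowledge, the optimal error exponents of identification with feedback over noisy channels were not known, even for $K=1$. For message transmission with variable length, Burnashev [12] found the optimal exponent $C_1(1-R/C)$.

In this paper we prove the counterpart of Burnashev's theorem for ID and MOID codes. For fixed $K$, $C>0$ and $H^*>0$, a positive triplet is achievable by variable-length feedback codes if and only if
$$\frac{R}{H^*}+\frac{E_1}{C_1}+\frac{E_2}{G_K}\le 1. \tag{1}$$
The constants are defined in Section II-A. The three terms are the durations of three tasks: collecting a key, confirming, and sending hash values.

The schemes of [2] and [8] complete the key before they send any hash value. Our scheme keeps extending the key with the channel outputs produced by the hash values themselves. The constant $G_K$ balances the information carried by these outputs against their randomness. The converse shows that no further overlap of the tasks is possible.

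Section II treats winners without ranking. The direct part is in Section II-B and the converse is in Section II-C. Fixed-length codes are considered in Section II-D, and codes without feedback in Section II-E. Section III treats ranked winners. Logarithms are to base 2.

## II. MOID code without ranking

### A. Definition of MOID codes with feedback

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$. We delete output letters that never occur. The integer $K\ge1$ is fixed.

The sender holds a set $S\subset\{1,\dots,N\}$ with $|S|=K$. All receivers observe the same outputs $Y_1,Y_2,\dots$. A *deterministic* encoder computes the input $X_j$ from $S$ and $Y^{j-1}$. A *stochastic* encoder may also use private randomness. No common randomness is provided.

Transmission ends at a stopping time $\sigma$ of the output sequence, which is the same for all receivers. Receiver $i$ then outputs $\psi_i(Y^\sigma)\in\{\mathrm T,\mathrm F\}$. Let $Q_S$ be the law of the outputs when $S$ is sent. The code has *length* $n$ if $\mathbb E_S[\sigma]\le n$ for every $S$. It has *fixed length* if $\sigma=n$. Its error probabilities are
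$$\lambda_1=\max_S\max_{i\in S}Q_S\{\psi_i=\mathrm F\},\qquad \lambda_2=\max_S\max_{i\notin S}Q_S\{\psi_i=\mathrm T\}.$$
A triplet $(R,E_1,E_2)$ is *achievable* if a sequence of codes of length $n$ satisfies
$$\liminf_{n\to\infty}\frac{\log\log N}{n}\ge R,\qquad \liminf_{n\to\infty}\frac{-\log\lambda_j}{n}\ge E_j\quad(j=1,2).$$
We consider only triplets with three positive finite entries.

We call a scheme *efficient* if, for fixed rational $W$, the code is constructed deterministically in time polynomial in $\log N$, and the encoder and each decoder run in expected time polynomial in $\log N$. Note that $\log N$ is the length of a receiver's name. Implied constants may depend on every parameter that is fixed before $n\to\infty$.

For comparison, the triplets derived in [8] without feedback satisfy $R+(K+3)E_2\le r$ and $E_2\le E(r)$. Here $r<C$ is the rate of a transmission code and $E(r)$ is its error exponent. For $K=1$, the triplets of [4]–[6], as listed in [8], satisfy $R+3E_2\le r$ or $2R+2E_2\le r$.

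Define
$$C_1=\max_{x,x'}D\big(W(\cdot|x)\,\|\,W(\cdot|x')\big)\in(0,\infty],$$
with the convention $1/\infty=0$. For deterministic encoders, put
$$H^*=\max_xH(W(\cdot|x)),\qquad G_K=\max_P\min\Big\{\frac{I(P,W)}{K},\,H(W|P)\Big\}. \tag{2}$$
For stochastic encoders, put
$$H^*=\max_PH(PW),\qquad G_K=\max_P\min\Big\{\frac{I(P,W)}{K},\,\frac{H(PW)}{K+1}\Big\}. \tag{3}$$
Here $P$ ranges over input distributions, $PW$ is the output distribution, and $H(W|P)=H(Y|X)$. We assume $H^*>0$, which excludes only deterministic encoding over a channel without noise. Then $G_K>0$.

The two kinds of encoder can be treated together. Let $\mathcal A=\{W(\cdot|x):x\in\mathcal X\}$ in the deterministic case, and let $\mathcal A$ be the set of all $PW$ in the stochastic case. Under any $Q_S$, the conditional law of $Y_j$ given $Y^{j-1}$ belongs to $\mathcal A$. Moreover $H^*=\max_{p\in\mathcal A}H(p)$, and convexity gives $D(p\|p')\le C_1$ for $p,p'\in\mathcal A$.

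For a finitely supported distribution $\pi$ on $\mathcal A$ with mean $\bar p$, write $\bar H(\pi)=\mathbb E_\pi H(p)$ and $I(\pi)=H(\bar p)-\bar H(\pi)$.

**Lemma 1.** *We have $G_K=\max_\pi\min\{I(\pi)/K,\bar H(\pi)\}$. Furthermore, there are $\theta\in[0,1]$ and a strictly positive distribution $q$ on $\mathcal Y$ such that*
$$\frac{\theta}{K}D(p\|q)+(1-\theta)H(p)\le G_K\qquad\text{for all }p\in\mathcal A. \tag{4}$$

*Proof.* In the deterministic case, the first claim is (2). In the stochastic case, $\pi$ induces an average input distribution $P$ with $I(\pi)\le I(P,W)$ and $I(\pi)+\bar H(\pi)=H(PW)$. Hence the minimum is at most $G_K$.

Conversely, let $P$ attain $G_K$ in (3). Give mass $\gamma P(x)$ to each $W(\cdot|x)$ and mass $1-\gamma$ to $PW$. Then $I(\pi)=\gamma I(P,W)$. Choosing $\gamma$ so that this equals $KG_K$ gives $\bar H(\pi)=H(PW)-KG_K\ge G_K$.

Since $I$ is concave and $\bar H$ is linear, the points dominated by some $(I(\pi)/K,\bar H(\pi))$ form a convex set. This set does not meet $(G_K,\infty)^2$. A separating line gives $\theta\in[0,1]$ with
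$$\theta I(\pi)/K+(1-\theta)\bar H(\pi)\le G_K\qquad\text{for all }\pi. \tag{5}$$
If $\theta=0$, then (4) holds with $q$ uniform.

Otherwise, let $\pi^*$ attain $G_K$, and let $q$ be its mean. Apply (5) to $(1-\gamma)\pi^*+\gamma\delta_p$, whose mean we denote by $q_\gamma$. We have $I(\pi)=\mathbb E_\pi D(\cdot\|\bar p)$ for every $\pi$, and $\mathbb E_{\pi^*}D(\cdot\|q_\gamma)\ge I(\pi^*)$. Therefore
$$(1-\gamma)G_K+\gamma\big[\theta D(p\|q_\gamma)/K+(1-\theta)H(p)\big]\le G_K.$$
So the bracket is at most $G_K$, and $\gamma\to0$ gives (4). In particular $D(p\|q)<\infty$ for all $p\in\mathcal A$, so $q$ is positive. Q.E.D.

### B. Construction of MOID codes

We build the code from short codes, called *rounds*, which identify only $2^{O(n)}$ labels.

A round is a fixed-length code whose message is a tuple of labels $(a_1,\dots,a_K)$, not necessarily distinct. It gives the sender a key $U$, and the receivers compute an estimate $\hat U$ from its output. For every position $l\le K$ and label $a$, it has a test $\mathcal T(l,a)$ on its output. The round has *quality* $\eta\le1$ if the following hold for every tuple.

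- **(R1)** Except with probability exponentially small in $n$, we have $\hat U=U$ and all tests $\mathcal T(l,a_l)$ pass.
- **(R2)** If $a\ne a_l$, then $\Pr\{\mathcal T(l,a)\text{ passes}\}\le\eta$.
- **(R3)** For all $u,l,a$, we have $\Pr\{U=u,\ \mathcal T(l,a)\text{ passes}\}\le\eta$.

Put $k=2^{\lceil nR\rceil}$ and $N=2^k$. The rounds are preceded by a *preamble*, which has a key $U_0$, an estimate $\hat U_0$ and a single test. Except with exponentially small probability, this test must pass and $\hat U_0=U_0$. We also require
$$\Pr\{U_0=u,\ \text{the test passes}\}\le1/k\qquad\text{for all }u. \tag{6}$$

Fix the number $t\ge2$ of rounds. All keys will have $O(n)$ bits. We can therefore regard the sequences of at most $t$ keys as distinct elements of a binary field of size $2^{O(n)}$. Labels are pairs of field elements. Let $f_i$ be the polynomial of degree less than $k$ whose coefficients are the $k$ binary digits of $i-1$.

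**Coding Scheme 1.**

*Encoder.* Let $S=\{i_1,\dots,i_K\}$. Run the preamble and then $t$ rounds, whose keys are $U_1,\dots,U_t$. In round $j$, put $P_j=(U_0,\dots,U_{j-1})$ and send the labels
$$a_l=\big(P_j,f_{i_l}(P_j)\big),\qquad l=1,\dots,K.$$

*Decoder.* Put $\hat P_j=(\hat U_0,\dots,\hat U_{j-1})$. Receiver $i$ *passes position $l$* if the preamble test passes and $\mathcal T\big(l,(\hat P_j,f_i(\hat P_j))\big)$ passes in every round $j$. It outputs T if it passes some position, and F otherwise.

Polynomial hashing is standard in ID coding [4], [6], and the use of one key for $K$ objects comes from [8]. Reusing old randomness after adding fresh bits is a known theme in pseudorandomness [14]. The point of Coding Scheme 1 is that $f_i$ is evaluated again whenever the key has grown.

**Lemma 2.** *Except with exponentially small probability, every $i_l$ passes position $l$. A receiver $i\ne i_l$ passes position $l$ with probability at most $(t+1)\eta^{t-1}$.*

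*Proof.* The first claim follows from (R1) and the corresponding property of the preamble.

For the second, call round $j$ *blind* if the label tested by receiver $i$ equals $a_l$. Both labels are determined before the round starts. Hence (R2) and (R3) apply conditionally on the past.

If round $j$ is blind, then $P_j$ is one of the fewer than $k$ roots of $f_i-f_{i_l}$. By (6) and (R3), the probability that $P_j$ has a given value and all earlier tests pass is at most $\eta^{j-1}/k$. So the probability that round $j$ is blind and all earlier tests pass is at most $\eta^{j-1}$.

By (R2), the conditional probability that all later rounds pass without being blind is at most $\eta^{t-j}$. Thus passing with last blind round $j$ has probability at most $\eta^{t-1}$. Passing with no blind round has probability at most $\eta^t$. Summing these bounds proves the claim. Q.E.D.

We use three tools to construct rounds. The first is Feinstein's greedy construction [16]. For a DMC, an input distribution, and a rate below their mutual information, it yields a transmission code of length $L$ with exponentially small maximal error probability. It runs in time $2^{O(L)}$. The codeword types can be confined to any given neighbourhood of the input distribution.

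The second is a Chernoff bound. If $Z$ is a sum of independent variables with values in $[0,b]$, then $\mathbb E\,2^{Z/b}\le2^{2\mathbb EZ/b}$. Hence
$$\Pr\{Z>2\mathbb EZ+bn^2\}\le2^{-n^2}. \tag{7}$$

The third is the usual moment method for limited independence; see [15].

**Lemma 3.** *Let $\tau$ be a table of $2^{O(n)}$ entries in $\{1,\dots,M\}$, where $M\le2^{O(n)}$ is a power of two. Consider $2^{O(n)}$ functions $Z(\tau)\in[0,1]$. Suppose that each is a sum of terms, and that each term depends on at most $d$ specified entries, with $d$ constant. Suppose also that each satisfies $\Pr\{Z>\zeta\}\le2^{-n^2/2}$ for a uniformly random table, where $\zeta\ge2^{-O(n)}$.*

*Then, for fixed $\delta>0$ and large $n$, some table satisfies $Z\le2^{\delta n}\zeta$ for all these functions. If they are computable in time $2^{O(n)}$, such a table can be found in time $2^{O(n)}$.*

*Proof.* For a fixed integer $r$ and large $n$, we have $\mathbb EZ^r\le\zeta^r+2^{-n^2/2}\le2\zeta^r$. This moment is unchanged if the entries are uniform but only $dr$-wise independent. Markov's inequality then gives $\Pr\{Z>2^{\delta n}\zeta\}\le2^{1-r\delta n}$. For a large constant $r$, the union bound over all the functions is below one.

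Such tables are obtained by evaluating a random polynomial of degree less than $dr$ over a binary field of size $2^{O(n)}$, and keeping $\log M$ bits of each value. There are $2^{O(n)}$ polynomials, and we can try all of them. Q.E.D.

**Lemma 4.** *Fix $0<e<G_K$ and $t\ge2$. Let $L=\Theta(n)$ and $M=2^{\lfloor eL\rfloor}$. With feedback, for any label set of size $2^{O(n)}$ and large $n$, there is a round of length $(t+1)L$ and quality $M^{-(t-1)}$ whose key is its output. For rational $W$, it can be constructed in time $2^{O(n)}$.*

*Proof.* By Lemma 1, some $\pi$ has $I(\pi)>Ke$ and $\bar H(\pi)>e$. Its support forms the rows of a DMC $V$ that the encoder can use. In the stochastic case, each input letter of $V$ is an input distribution for $W$. These distributions and $\pi$ can be taken dyadic, because the inequalities are strict.

Take a Feinstein code for $V$ with $2M^K$ codewords of length $L$ and types close to $\pi$. Switch to maximum likelihood decoding, and keep the better half of the codewords. The maximal error probability remains exponentially small.

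Now let the decoder *erase* whenever the largest likelihood exceeds $1/M$. Since $\bar H(\pi)>e$, the likelihood of the transmitted codeword exceeds $1/M$ with exponentially small probability. Thus errors and erasures are exponentially rare. In addition,
$$V^L(y|x)\le1/M\quad\text{for every unerased }y\text{ and every codeword }x. \tag{8}$$

Index the codewords by $K$-tuples of *tags* in $\{1,\dots,M\}$. The round consists of $t+1$ blocks and uses a table $\tau(v,l,a)$ of tags. If $v$ is the output of the earlier blocks of this round, the next block carries the tags $\tau(v,l,a_l)$, $l=1,\dots,K$. The test $\mathcal T(l,a)$ passes if every block is unerased and its $l$-th decoded tag equals $\tau(v,l,a)$. The key $U=\hat U$ is the whole output of the round.

Property (R1) is immediate, and (R3) follows from (8).

For (R2), choose the table uniformly at random, and fix the tuple, $l$, and $a\ne a_l$. Let $Z_j$ be the probability over the channel that the first $j$ blocks pass. Then $Z_0=1$ and
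$$Z_{j+1}=\sum_vQ(v)\alpha(v).$$
Here $v$ ranges over the passing sequences of $j$ blocks, $Q(v)$ is the probability of $v$, and $\alpha(v)$ is the conditional probability that the next block passes. By (8), $Q(v)\le M^{-j}$.

Condition on the table entries for histories of fewer than $j$ blocks. This fixes the passing sequences and their probabilities. The variables $\alpha(v)$ are then independent. Each has mean at most $1/M$, because $\tau(v,l,a)$ is independent of the transmitted tags. By (7),
$$Z_{j+1}\le2Z_j/M+n^2M^{-j}$$
except with probability $2^{-n^2}$. Induction gives $Z_{t+1}\le2^{t+2}n^2M^{-t}$, except with probability $(t+1)2^{-n^2}$.

The function $Z_{t+1}$ is a sum over output sequences, and each term depends on $(K+1)(t+1)$ specified entries. Lemma 3, with $2^{\delta n}\le\sqrt M$, gives one table that satisfies (R2) in all cases. Q.E.D.

To control the type I error, we add the confirmation phase of Yamamoto and Itoh [13]. Choose letters $x_A,x_B$ with $D(W(\cdot|x_A)\|W(\cdot|x_B))=C_1$.

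**Coding Scheme 2.** Run Coding Scheme 1. Using the feedback, the sender checks whether every $i_l$ passes position $l$. If so, it sends $x_A$ a total of $\ell$ times. Otherwise it sends $x_B$ a total of $\ell$ times. The attempt is *confirmed* if the type of these $\ell$ outputs lies in a fixed small neighbourhood of $W(\cdot|x_A)$. After a confirmed attempt, transmission stops and the receivers output their decisions for that attempt. Otherwise the whole procedure starts again.

**Theorem 1.** *Every positive triplet satisfying (1) is achievable with noiseless feedback. If the inequality is strict, it is achieved efficiently by Coding Scheme 2.*

*Proof.* Suppose that (1) is strict. Choose positive numbers $H'<H^*$, $C'<C_1$, $e<G_K$ and an integer $t$ such that
$$\frac R{H'}+\frac{E_1}{C'}+\frac{t(t+1)}{(t-1)^2}\cdot\frac{E_2}{e}<1. \tag{9}$$
After slightly increasing the triplet, we may take all parameters rational.

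In the preamble, the sender produces $\lceil nR/H'\rceil$ independent outputs from a law $p\in\mathcal A$ with $H(p)>H'$. These outputs are the key. The test passes if their probability is at most $1/k$. Then (6) holds, and failure is exponentially rare.

Use the rounds of Lemma 4 with $L=\lceil nE_2/(e(t-1)^2)\rceil$. By Lemma 2, a given loser accepts in one attempt with probability at most
$$K(t+1)M^{-(t-1)^2}\le2^{-nE_2+O(1)}.$$

Take $\ell=\lceil nE_1/C'\rceil$. By the method of types, for a small enough neighbourhood, confirmation has probability at most $2^{-\ell C'}\le2^{-nE_1}$ when $x_B$ is sent. When $x_A$ is sent, it fails with exponentially small probability. A type I error in a confirmed attempt requires that $x_B$ was sent.

Given $S$, the attempts are independent and identically distributed. Each is confirmed with probability $1-o(1)$, uniformly in $S$. Repetition therefore multiplies the expected length and the two error bounds by $1+o(1)$. By (9), the expected length is at most $n$ for large $n$.

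The construction and each attempt take time $2^{O(n)}=(\log N)^{O(1)}$. Finally, triplets with equality in (1) are achievable by a diagonal argument. Q.E.D.

### C. Converse

We need a concentration bound that is uniform over encoders. Let $p_j\in\mathcal A$ be the conditional law of $Y_j$ given $Y^{j-1}$. Consider
$$\xi_j=\alpha\log p_j(Y_j)+b_j(Y^j),$$
where $|\alpha|\le1$ and the functions $b_j$ are bounded by a constant.

Since $\sum_y\sqrt{p_j(y)}\le|\mathcal Y|$, the conditional mean of $2^{|\xi_j|/2}$ is bounded. For small $u>0$, the conditional mean of $2^{u(\xi_j-\mathbb E[\xi_j|Y^{j-1}])}$ is therefore at most $2^{O(u^2)}$. Markov's inequality gives the following fact.

**(C)** *For fixed $\delta>0$, a sum of $O(n)$ consecutive $\xi_j$ exceeds the sum of their conditional means by more than $\delta n$ only with exponentially small probability. This holds uniformly over encoders, and also conditionally on the earlier outputs.*

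We first prove a bound for partial codes of fixed length, which only have to work with probability $n^{-2}$.

**Lemma 5.** *Let $R,E>0$ and $0\le\rho<R/H^*+E/G_K$. For large $n$ and $N\ge2^{2^{nR}}$, no feedback encoder admits all of the following:*

- *an integer $0\le s\le\rho n$;*
- *a family $\mathcal S$ of at least $n^{-2}\binom NK$ sets of size $K$;*
- *sets $\Gamma_S\subset\mathcal Y^s$, $S\in\mathcal S$, such that, with $\mathcal D_i=\bigcup_{S\in\mathcal S:\,i\in S}\Gamma_S$,*

$$Q_S(\Gamma_S)\ge n^{-2},\qquad Q_S(\Gamma_S\cap\mathcal D_i)\le2^{-nE}\quad\text{for all }S\in\mathcal S,\ i\notin S. \tag{10}$$

*Proof.* Suppose that they exist. Fix $0<\delta<\min\{R/2,E/3\}$, and put
$$m=\min\{s,\lfloor n(R-2\delta)/H^*\rfloor\}.$$
Write $y=(y',y'')$, where $y'$ has length $m$. With $\theta$ and $q$ from Lemma 1, define
$$h_S(y)=-\log Q_S(y''|y'),\qquad \imath_S(y)=\log\frac{Q_S(y''|y')}{q^{s-m}(y'')}.$$
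By (C) and (4), the following hold outside a set of exponentially small $Q_S$-probability:
$$Q_S(y')\ge2^{-n(R-\delta)}, \tag{11}$$
$$\frac\theta K\,\imath_S(y)+(1-\theta)h_S(y)\le(s-m)G_K+\delta n. \tag{12}$$
We shall find one pair $(S,y)$ satisfying (11) and (12) for which both $h_S(y)$ and $\imath_S(y)/K$ are at least about $nE$.

*Step 1: the output must be random enough.* This is a weighted form of the own-subset argument for cover-free families [17]. Let
$$A_S=\{y\in\Gamma_S:Q_S(y)\ge2^{-n(R+E-\delta)}\},$$
and call $S\in\mathcal S$ *exceptional* if $Q_S(A_S)>2^{-nE}$.

Put $w=\lfloor2^{n(R-\delta)}\rfloor+1$. For exceptional $S$, let $A_S^*$ consist of $w$ elements of $A_S$, or of all of $A_S$ if it has fewer. In both cases $Q_S(A_S^*)>2^{-nE}$.

Distinct exceptional sets have distinct sets $A_S^*$. Indeed, suppose that $A_S^*=A_{\tilde S}^*$, and take $i\in\tilde S\setminus S$. Then $A_S^*\subset\Gamma_S\cap\mathcal D_i$, contrary to (10). Hence the number of exceptional sets is at most
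$$(|\mathcal Y|^s+1)^w=2^{O(n2^{n(R-\delta)})}=N^{o(1)}.$$

*Step 2: many sets begin in the same way.* Put $\mu_S(y')=2^{\lfloor\log Q_S(y')\rfloor}$ if (11) holds, and $\mu_S(y')=0$ otherwise. This function has at most $2^{n(R-\delta)}$ nonzero values, each chosen from $O(n)$ possibilities. So there are only $N^{o(1)}$ such functions.

Consequently there is a family $\mathcal S_0\subset\mathcal S$ of at least $N^{K-1/2}$ nonexceptional sets that share one function $\mu$. We have $\sum_{y'}\mu(y')\le1$. For $S\in\mathcal S_0$, condition (11) implies $Q_S(y')\le2\mu(y')$.

*Step 3: the rest of the output must be informative enough.* This step adapts the counting bound for approximate membership [18]. Choose $(I_1,\dots,I_K)$ uniformly among all orderings of members of $\mathcal S_0$. Let $S$ be the resulting set, and draw $Y\in\mathcal Y^s$ from $Q_S$. For each fixed $y$, define the random variable
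$$\phi_l(y)=\Pr\{y\in\mathcal D_{I_l}\mid I_1,\dots,I_{l-1}\}.$$

Given $I_1,\dots,I_{l-1}$, let $I_l'$ be a fresh sample from the conditional law of $I_l$, independent of everything else. Let $z\ge N^{K-1/2}$ be the number of tuples, and let $z_v$ be the number that begin with a prefix $v$ of length $l-1$. Given $v$, each value of $I_l'$ has probability at most $N^{K-l}/z_v$. Hence
$$\Pr\{I_l'\in S\}\le\sum_{v:\,z_v>0}\frac{z_v}{z}\cdot\frac{KN^{K-l}}{z_v}\le KN^{-1/2}.$$
By (10), for large $n$,
$$\mathbb E\big[\mathbf 1\{Y\in\Gamma_S\}\phi_l(Y)\big]=\Pr\{Y\in\Gamma_S\cap\mathcal D_{I_l'}\}\le2^{1-nE}.$$
By Markov's inequality, outside an event of exponentially small probability, $Y\in\Gamma_S$ implies that $y=Y$ satisfies
$$y\in\mathcal D_{I_l}\quad\text{and}\quad\phi_l(y)\le2^{-n(E-\delta)}\qquad\text{for all }l. \tag{13}$$

For fixed $y$, successive conditioning on $I_1,I_2,\dots$ shows that (13) has probability at most $2^{-nK(E-\delta)}$. Therefore the probability that $Y$ satisfies (11), (13) and $\imath_S(Y)\le nK(E-2\delta)$ is at most
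$$\sum_y2\mu(y')\,q^{s-m}(y'')\,2^{nK(E-2\delta)}\,2^{-nK(E-\delta)}\le2^{1-nK\delta}.$$

*Step 4: conclusion.* The event $Y\in\Gamma_S$ has probability at least $n^{-2}$. All the events excluded above, and also $Y\in A_S$, have exponentially small probability. So some $S\in\mathcal S_0$ and $y\in\Gamma_S\setminus A_S$ with $Q_S(y)>0$ satisfy (11), (12) and $\imath_S(y)>nK(E-2\delta)$.

From $y\notin A_S$ and (11), we get $h_S(y)>nE$. Then (12) gives
$$(s-m)G_K\ge n(E-3\delta)>0.$$
In particular $m<s$, and so
$$s\ge\Big\lfloor\frac{n(R-2\delta)}{H^*}\Big\rfloor+\frac{n(E-3\delta)}{G_K}.$$
For small $\delta$ and large $n$, this contradicts $s\le\rho n$. Q.E.D.

We now show that a variable-length code already contains a partial code about $nE_1/C_1$ steps before it stops. Viewing the last part of a transmission as a binary hypothesis test goes back to [12]; see also [19].

**Theorem 2.** *Every positive triplet that is achievable with noiseless feedback satisfies (1).*

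*Proof.* Suppose that an achievable triplet violates (1). After slightly decreasing its entries, we may assume that it still violates (1), and that $N\ge2^{2^{nR}}$ and $\lambda_j\le2^{-nE_j}$ for all large $n$. Choose $0<\delta<\min\{E_1/2,E_2\}$ so small that
$$\rho=\frac R{H^*}+\frac{E_2-\delta}{G_K}-\delta>0,\qquad B=\rho+\frac{E_1-2\delta}{C_1}>1.$$
Let the encoder send a fixed letter after time $\sigma$, so that outputs are defined at all times.

By Markov's inequality, $Q_S\{\sigma\le Bn\}\ge1-1/B$. For large $n$, every $S$ therefore has a time $\nu\le Bn$ with $Q_S\{\sigma=\nu\}\ge3n^{-2}$. One value of $\nu$ serves a family $\mathcal S$ of at least $n^{-2}\binom NK$ sets. Put
$$s=\max\{0,\ \nu-\lceil n(E_1-2\delta)/C_1\rceil\}.$$
Then $s\le\rho n$.

Let $F_i$ be the event $\{\sigma=\nu,\ \psi_i=\mathrm F\}$, which is determined by $Y^\nu$. For $S\in\mathcal S$, let $\Gamma_S$ consist of the $y\in\mathcal Y^s$ with $Q_S(y)>0$ and
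$$Q_S\{\sigma=\nu\mid y\}\ge n^{-2},\qquad Q_S(F_i\mid y)\le Kn^22^{-nE_1}\ \text{ for all }i\in S. \tag{14}$$
The sequences that violate the first condition contribute at most $n^{-2}$ to $Q_S\{\sigma=\nu\}$. Those that violate the second have probability at most $n^{-2}$, by Markov's inequality. Hence $Q_S(\Gamma_S)\ge n^{-2}$.

Define $\mathcal D_i$ as in Lemma 5. Suppose that $i\notin S$ and $y\in\Gamma_S\cap\mathcal D_i$. Then $y\in\Gamma_{\tilde S}$ for some $\tilde S$ containing $i$. We claim that
$$Q_S(F_i\mid y)\le n^{-2}/2. \tag{15}$$

If $C_1=\infty$, then $s=\nu$, so $y$ determines whether $F_i$ occurs. Condition (14) for $\tilde S$ shows that it does not.

If $C_1<\infty$, all entries of $W$ are positive. Consider the log-likelihood ratio of $Q_S(\cdot|y)$ to $Q_{\tilde S}(\cdot|y)$ over the next $\nu-s$ outputs. Its increments are bounded, and their conditional means under $Q_S$ are at most $C_1$. By (C) and (14),
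$$Q_S(F_i\mid y)\le2^{(\nu-s)C_1+\delta n}\,Q_{\tilde S}(F_i\mid y)+2^{-\Omega(n)}\le Kn^22^{C_1-\delta n}+2^{-\Omega(n)}.$$
This proves (15).

By (14) and (15), given $y$, receiver $i$ wrongly accepts with probability at least $n^{-2}/2$. Therefore
$$Q_S(\Gamma_S\cap\mathcal D_i)\le2n^2\lambda_2\le2^{-n(E_2-\delta)}.$$
This contradicts Lemma 5 with $E=E_2-\delta$. Q.E.D.

**Remark 1.** Consider the binary symmetric channel with crossover probability $0<\varepsilon<1/2$. Let $h$ be the binary entropy of $\varepsilon$. Then $C_1=(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}$. For stochastic encoders, (1) becomes
$$R+\frac{E_1}{C_1}+\max\Big\{\frac K{1-h},\,K+1\Big\}E_2\le1.$$
For deterministic encoders, it becomes
$$\frac Rh+\frac{E_1}{C_1}+\max\Big\{\frac K{1-h},\,\frac1h\Big\}E_2\le1.$$

**Remark 2.** A scheme that first collects $n(R+E_2)$ key bits and then sends $K$ tags of $nE_2$ bits has $1/H^*+K/C$ in place of $1/G_K$. For $K=1$, $h=1/2$ and a stochastic encoder, these coefficients are 3 and 2. In this example, extending the key during hashing raises $E_2$ by 50% at the same $R$ and $E_1$.

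### D. MOID coding with fixed length

**Corollary 1.** *Let $0<R<H^*$, and consider fixed-length codes with noiseless feedback. Then*
$$\sup\{E_2:(R,E_1,E_2)\text{ is achievable for some }E_1>0\}=G_K\Big(1-\frac R{H^*}\Big),$$
$$\sup\{E_1:(R,E_1,E_2)\text{ is achievable for some }E_2>0\}=C_1\Big(1-\frac R{H^*}\Big).$$
*Efficient codes approach both values.*

*Proof.* Theorem 2 gives the upper bounds.

For the first lower bound, run Coding Scheme 1 once, with the preamble and rounds used for Theorem 1. Its type I error is exponentially small by Lemma 2.

For the second, run one attempt of Coding Scheme 2 with a small $E_2>0$. Let every receiver output T if the attempt is not confirmed. This causes no type I error, and it adds an exponentially small term to the type II error.

In both cases, pad the transmission to length $n$. Q.E.D.

### E. MOID coding without feedback

Coding Scheme 1 allows the receivers to have wrong estimates of the keys. It can therefore also be used when the keys are sent over the channel.

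**Theorem 3.** *Let $R,E_2>0$ and $R+(K+1)E_2<C$. For some $E_1>0$, the triplet $(R,E_1,E_2)$ is achieved efficiently by fixed-length codes with a stochastic encoder and no feedback.*

*Proof.* Fix $r<C$ and a small $\delta>0$. In the preamble, send a uniform key $U_0\in\{1,\dots,k\}$ with a transmission code of rate $r$. The preamble test always passes.

For a round, let $L=\Theta(n)$ and $M=2^{\lfloor rL/(K+1)\rfloor}$. Take a Feinstein code of length $L$ with messages $(u,\beta_1,\dots,\beta_K)\in\{1,\dots,M\}^{K+1}$. Denote the decoded message by $(\hat U,\hat\beta_1,\dots,\hat\beta_K)$, and put
$$\omega(\hat u)=M^{-K}\sum_{u,\beta}\Pr\{\hat U=\hat u\mid u,\beta\}.$$
Call $\hat u$ *light* if $\omega(\hat u)\le2^{\delta L}$. Since $\sum_{\hat u}\omega(\hat u)=M$, all but a fraction $2^{-\delta L}$ of the keys are light.

The sender draws $U$ uniformly and sends it with the tags $\beta_l=\tau(U,l,a_l)$. The test $\mathcal T(l,a)$ passes if $\hat U$ is light and $\hat\beta_l=\tau(\hat U,l,a)$. Property (R1) holds, and (R3) holds for every $\eta\ge1/M$.

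For (R2), take a uniformly random table, and fix the tuple, $l$, and $a\ne a_l$. First expose the entries $\tau(u,l',a_{l'})$ for all $u$ and $l'$. The quantity $M\Pr\{\hat U=\hat u\}$ is a sum over $u$ of independent variables in $[0,1]$, and its mean is $\omega(\hat u)$. By (7), except with probability $M2^{-n^2}$, every light $\hat u$ satisfies
$$\Pr\{\hat U=\hat u\}\le3\cdot2^{\delta L}/M.$$

Next expose the entries $\tau(\hat u,l,a)$. The passing probability $Z$ is a sum over light $\hat u$ of independent terms. Each term is at most $3\cdot2^{\delta L}/M$, and the mean of $Z$ is at most $1/M$. By (7),
$$Z\le(2+3n^22^{\delta L})/M$$
except with a further probability $2^{-n^2}$.

The function $Z$ is also a sum over pairs $(u,\hat u)$ of terms that depend on $K+1$ entries. Lemma 3 now gives a round of quality $\eta=2^{3\delta L}/M$.

Choose
$$L=\Big\lceil\frac{nE_2}{(t-1)\,(r/(K+1)-3\delta)}\Big\rceil.$$
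By Lemma 2, $\lambda_2\le2^{-nE_2+O(1)}$ and $\lambda_1$ is exponentially small. The total length is $nR/r+tL+O(1)$. This is below $n$ when $r$ is close to $C$, $\delta$ is small and $t$ is large. All computations take time $2^{O(n)}$. Q.E.D.

**Remark 3.** For $K=1$, every triplet with $E_1>0$ that is achievable without feedback satisfies $R+2E_2\le C$ [1]. Thus Theorem 3 reaches the Ahlswede–Dueck trade-off with efficient codes, on noisy channels as well. For the noiseless binary channel, Theorem 2 shows that Theorem 3 is optimal for every $K$.

## III. MOID code with ranking

### A. Definition of RMOID codes

We follow the definition of ranked MOID (RMOID) codes in [8]. The sender holds a tuple $(i_1,\dots,i_K)$ of distinct receivers. Receiver $i_l$ has rank $l$, and all other receivers have rank $K+1$. Each decoder estimates its own rank. An estimate larger than the true rank is a type I error, and a smaller one is a type II error. The worst-case error probabilities, the length and achievability are defined as in Section II-A.

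### B. Construction of RMOID codes

**Coding Scheme 3.** Use the encoder and stopping rule of Coding Scheme 2, with the winners listed by rank. Each receiver outputs the smallest position that it passes in the confirmed attempt. If it passes none, it outputs $K+1$.

**Theorem 4.** *A positive triplet is achievable by variable-length RMOID codes with noiseless feedback if and only if it satisfies (1). If the inequality is strict, it is achieved efficiently by Coding Scheme 3.*

*Proof.* A type I error requires that some $i_l$ fails position $l$. A type II error at receiver $i$ requires that it passes a position $l$ with $i\ne i_l$. These are the events bounded in the proof of Theorem 1, so the direct part follows.

Conversely, an RMOID code gives an MOID code. Order each set arbitrarily, and let a receiver output T exactly when its estimate is at most $K$. Neither error probability increases, so Theorem 2 applies. Q.E.D.

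## IV. Conclusion

For a fixed number of winners, we determined all achievable positive triplets of variable-length MOID coding with noiseless feedback. The region is the simplex (1), and ranking the winners does not reduce it. The same results give the two extreme exponents of fixed-length feedback codes. The construction also yields efficient ID codes with the optimal type II exponent without feedback.

We have not determined the full trade-off between $E_1$ and $E_2$ for fixed-length codes. Also, the degree of our polynomial time bound depends on the distance from the boundary of the region, so the construction is not claimed to be practical.
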